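# Optimal Poisson Subsampling for Softmax Regression with a Strong Signal

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what happens to optimal subsampling for softmax regression when the boundaries between categories become sharp. We consider the inverse probability weighted estimator in a correctly specified model of fixed dimension with coefficient $\beta=\tau b$, and let $\tau\to\infty$. The categories have distinct slopes, and the covariates have a positive continuous density with a polynomial tail bound. For every such $b$, the A-optimal asymptotic mean squared error is of order $\|\beta\|^2/n$, where $n$ is the subsample size, while the L-optimal one can be exponentially larger. Suppose in addition that each category is the most probable one somewhere. Then $n$ times the A-optimal error, divided by $\|\beta\|^2$, has an explicit limit. This limit is at least $(12\log 2/\pi^2)^2\approx0.7103$, with equality exactly when the decision boundaries determine $\beta$ locally up to scale. In that case, a rule based on surprisal minus entropy comes arbitrarily close to A-optimality at the computational cost of L-optimality. When each category is most probable somewhere and the covariates have exponential tails, we prove that a pilot-based version of this rule is asymptotically normal however slowly $n$ grows, provided that the pilot is much larger than $\tau$ and the full data are much larger than $n\tau$.

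**Keywords** Decision Boundary; Multinomial Logistic Regression; Optimal Subsampling; Signal Strength

## 1 Introduction

Non-uniform subsampling has the most to offer when most observations are easy to classify. Yao, Zou and Wang [1] derived optimal Poisson subsampling probabilities for softmax regression. Their Figure 1 shows a three-category model with large coefficients, in which the selected points gather along the boundaries between categories. Their theory, however, keeps the coefficient in a compact set. In this paper we ask what the optimal design and its variance become as the coefficient grows.

Let $\{(z_i,y_i)\}_{i=1}^N$ be independent copies of $(z,y)\in\mathbb R^q\times\{0,\dots,K\}$, where $K\ge1$. The regressor $x\in\mathbb R^d$ is either $z$ or, in a model with an intercept, $(1,z^{\rm T})^{\rm T}$. The model is

$$P(y=k\mid z)=p_k=\frac{\exp(\beta_k^{\rm T}x)}{\sum_{l=0}^K\exp(\beta_l^{\rm T}x)},\qquad \beta_0=0,\quad\beta=(\beta_1^{\rm T},\dots,\beta_K^{\rm T})^{\rm T}.\tag{1}$$

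Put $s_k=I(y=k)-p_k$ for $0\le k\le K$, and $s=(s_1,\dots,s_K)^{\rm T}$. The score, the information and the influence function are

$$g=s\otimes x,\qquad M=\mathbb E(gg^{\rm T}),\qquad\psi=M^{-1}g.$$

A *design* is an almost surely positive, integrable function $t(z,y)$. One samples about $n$ observations with probabilities proportional to $t$ and maximizes the inverse probability weighted log-likelihood. When the sampling rate is negligible, the population version of the asymptotic variance in Theorem 2.1 of [1] is $V(t)/n$. We use it through two criteria:

$$V(t)=\mathbb E(t)\,\mathbb E(\psi\psi^{\rm T}/t),\qquad \mathcal R(t)={\rm tr}\,V(t),\qquad\mathcal P(t)={\rm tr}\{MV(t)\}.\tag{2}$$

Here $\mathcal R(t)/n$ is the asymptotic mean squared error (MSE), and $\mathcal P(t)/(2n)$ is the asymptotic excess log-loss. Uniform sampling is $t=1$. The A-optimal design $t^A=\|\psi\|$ minimizes $\mathcal R$, with $\mathcal R(t^A)=(\mathbb E\|\psi\|)^2$, and takes $O(NK^2d^2)$ time to evaluate. The L-optimal design $t^L=\|s\|\|x\|$ takes $O(NKd)$ time.

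These designs were introduced for logistic regression in [2] and extended to softmax regression in [1, 3]. Poisson sampling was compared with sampling with replacement in [4], and related residual-based schemes appear in [5, 6]. For two categories, the gain over uniform sampling is known to grow as the noise decreases. The ratio of the optimal to the uniform variance was bounded in [7] by a multiple of $\mathbb E(p_0p_1)$. The gain of uncertainty sampling was shown in [8] to be of the order of the inverse error rate. For rare binary features, it was shown in [9] that the L-optimal design can miss the rate of the A-optimal design, and that inverse prevalence scaling repairs it.

Strong signals have also been studied for binary regression without subsampling [10–12]. There the norm of $\beta$ is harder to estimate than its direction. With more categories, the poorly estimated directions form a space determined by the whole arrangement of boundaries, and some categories may be most probable nowhere. We determine the order of the optimal MSE for every arrangement with distinct slopes, and its exact constant when each category is most probable somewhere. To our knowledge, the constant is new even for two categories.

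Section 2 gives the rates for general coefficients. Section 3 gives the exact limits, including the effect of the Poisson threshold. Section 4 presents an inexpensive algorithm and its asymptotic distribution. Section 5 contains examples, and Section 6 is a summary. All proofs are in the supplement.

## 2 General Coefficient Configurations

We need the following assumptions throughout.

**Assumption 1** $K$ and $d\ge2$ are fixed, and $\beta=\tau b$ with $b$ fixed and $\tau\to\infty$. The slopes $\theta_k=\nabla_z(b_k^{\rm T}x)$, $k=0,\dots,K$, are distinct.

**Assumption 2** The covariate $z$ has a fixed, positive, continuous density $f$ with $f(z)\le C(1+\|z\|)^{-q-3}$.

Assumption 2 covers all four covariate distributions simulated in [1], including the $t_3$ distribution. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $b$ and $f$ but not on $\tau$. Inequalities are asserted for large $\tau$.

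For $u\in\mathbb R^{Kd}$, set $u_0=0$ and $u_{jk}(z)=(u_j-u_k)^{\rm T}x$. Define

$$h_k(z)=\max_{0\le j\le K}b_{jk}(z),\qquad\gamma_k=\min_zh_k(z),\qquad G_k=\{z:h_k(z)=\gamma_k\}.$$

The function $h_k$ is nonnegative, convex and piecewise linear, so $G_k$ is a nonempty polyhedron. Let $m_k$ be its codimension.

Call category $k$ *visible* if $m_k=0$, and *hidden* otherwise. Since the slopes are distinct, $k$ is visible exactly when it is the unique most probable category somewhere. In that case $\gamma_k=0$ and $G_k$ is its decision region. Put

$$\epsilon_k=\begin{cases}\tau^{-1},&k\text{ visible},\\ \tau^{-m_k}e^{-\tau\gamma_k},&k\text{ hidden},\end{cases}\qquad\epsilon_{\min}=\min_k\epsilon_k.$$

We will see that $\mathbb E|s_k|\asymp\epsilon_k$. We also consider the *balanced residual* design

$$t^B=\frac1{K+1}\sum_{k=0}^K\frac{|s_k|}{\mathbb E|s_k|}.\tag{3}$$

It combines the residual sampling of [5] with the equal allocation to categories used for the pilot in [1]. Its scaling is analogous to that of [9].

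**Theorem 2.1** *Under Assumptions 1 and 2, the following hold.*

*(i)* $\mathcal R(t^A)\asymp\mathcal R(t^B)\asymp\tau^2$.

*(ii)* $\mathcal R(1)\asymp\tau^2/\epsilon_{\min}$ *and* $\mathcal R(t^L)\ge c\tau/\epsilon_{\min}$. *If the model has an intercept, then* $\mathcal R(t^L)\asymp\tau/\epsilon_{\min}$.

*(iii) There is a constant $\Delta$ such that, for each hidden $k$, the set $U_k=\{z:h_k(z)\le\gamma_k+\Delta/\tau\}$ satisfies*

$$\frac{\mathbb E(t^A;U_k)}{\mathbb Et^A}\ge c,\qquad\frac{\mathbb E(t^L;U_k)}{\mathbb Et^L}\le C\tau^{1-m_k}.$$

Thus the optimal relative MSE stays of order $1/n$, even when the condition number of $M$ grows exponentially. Part (iii) qualifies the picture of a subsample spread along two-category boundaries. If $m_k\ge2$, a fixed share of the A-optimal subsample lies within $O(1/\tau)$ of a set of codimension at least two, where the L-optimal share vanishes.

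## 3 Limits of the Optimal Subsampling Probabilities

To obtain exact constants, we need one more assumption.

**Assumption 3** Every category is visible.

Two visible categories are *adjacent* if $F_{jk}=G_j\cap G_k$ has dimension $q-1$. Let $\mathcal E$ be the set of unordered adjacent pairs. Let $\mu_{jk}$ be the measure on $F_{jk}$ with density $f/\|\theta_j-\theta_k\|$ relative to surface measure, which is counting measure if $q=1$. Put $w_{jk}=\mu_{jk}(F_{jk})$ and $W=\sum_{\mathcal E}w_{jk}$.

The perturbations of $b$ that move no boundary hyperplane form the space

$$\mathcal S=\{u\in\mathbb R^{Kd}:\ u_j-u_k\text{ is a multiple of }b_j-b_k\text{ for all }\{j,k\}\in\mathcal E\}.$$

It contains $b$. We call $b$ *rigid* if $\mathcal S={\rm span}(b)$. Define $\lambda_{jk}\in\mathcal S$ by $u_j-u_k=(\lambda_{jk}^{\rm T}u)(b_j-b_k)$ for all $u\in\mathcal S$, and let

$$\Lambda=\sum_{\mathcal E}w_{jk}\lambda_{jk}\lambda_{jk}^{\rm T},\qquad v_{jk}=w_{jk}\Lambda^+\lambda_{jk},\qquad\kappa=\frac{12\log2}{\pi^2},$$

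where $\Lambda^+$ is the Moore–Penrose inverse. Finally, write $\sigma(r)=1/(1+e^{-r})$ and $T(r)=|r|\sigma(-r)$.

**Theorem 3.1** *Under Assumptions 1–3,*

$$\lim_{\tau\to\infty}\frac{\mathcal R(t^A)}{\|\beta\|^2}=\kappa^2\left(\frac{\sum_{\mathcal E}\|v_{jk}\|}{\|b\|}\right)^2\ge\kappa^2\approx0.7103,\tag{4}$$

*with equality if and only if $b$ is rigid. Whether or not $b$ is rigid, under the sampling law $t^A\,dP/\mathbb Et^A$, the margin $r_y=\log p_y-\max_{k\ne y}\log p_k$ converges in distribution to the density $|r|\sigma'(r)/(2\log2)$.*

For rigid $b$, the limit does not depend on $K$, $d$, $b$ or $f$. The margin density is symmetric, so half of the limiting subsample is misclassified by the true model. The density also vanishes at zero: the A-optimal design samples on both sides of a boundary and avoids the boundary itself.

**Remark 3.2** If the slopes are affinely independent, which is the generic case when $K\le q$, then Assumption 3 holds and $b$ is rigid. Indeed, $z\mapsto(b_{10},\dots,b_{K0})$ maps onto $\mathbb R^K$, so all categories are visible and all pairs are adjacent. The differences $u_j-u_k$ sum to zero around each triangle, which forces their three multipliers to agree.

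Without an intercept and under Assumption 3, $\mathcal E$ is the edge set of the polytope ${\rm conv}\{b_0,\dots,b_K\}$. Rigidity is then the classical criterion for this polytope to be Minkowski indecomposable [13, 14]. We do not use this fact in the proofs.

We next compare designs. Let ${\rm err}=P(r_y<0)$ be the Bayes error. Let $e_1,\dots,e_K$ be the unit vectors of $\mathbb R^K$, let $e_0=0$, and put $\chi=\|e_j-e_k\|\|x\|$ on $F_{jk}$. Write $\bar{\mathbb E}$ for the average under $\sum_{\mathcal E}\mu_{jk}/W$.

**Theorem 3.3** *Suppose that Assumptions 1–3 hold.*

*(i) If $b$ is rigid, then $\mathcal R(1)/\mathcal R(t^A)\sim1/(2\kappa\,{\rm err})$, and*

$$\liminf_{\tau\to\infty}\frac{\mathcal R(t^L)}{\mathcal R(t^A)}\ge\frac{\pi^2}{12\log^22}\,\bar{\mathbb E}(\chi)\,\bar{\mathbb E}(\chi^{-1})>1.71.\tag{5}$$

*(ii) Whether or not $b$ is rigid, $\inf_t\mathcal P(t)\asymp1/\tau$, but $\tau\mathcal P(t^A)\to\infty$.*

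Part (ii) shows a cost of A-optimality. The MSE is dominated by errors in $\mathcal S$, and observations on a boundary say nothing about these. The A-optimal design therefore neglects them, although they are needed to locate the boundary. Its efficiency for prediction tends to zero.

We now restore the finite population correction and the threshold $H$ of [1]. At sampling rate $\alpha=n/N$, the smallest asymptotic MSE about the full data estimator is $\mathcal V(\alpha)/N$, where

$$\mathcal V(\alpha)=\inf\left\{\mathbb E\{(a^{-1}-1)\|\psi\|^2\}:\ 0<a(z,y)\le1,\ \mathbb Ea\le\alpha\right\}.$$

The full data estimator itself has asymptotic MSE ${\rm tr}(M^{-1})/N$.

**Theorem 3.4** *Suppose that Assumptions 1–3 hold and $b$ is rigid. For fixed $\rho>0$, let $H$ solve $\int_{\mathbb R}\min(1,T/H)\,\sigma\,dr=\rho\log2$. Then*

$$\lim_{\tau\to\infty}\frac{\mathcal V(\rho\,{\rm err})}{{\rm tr}(M^{-1})}=\Phi(\rho):=\frac6{\pi^2}\int_{\mathbb R}T\,(H-T)_+\,\sigma\,dr.\tag{6}$$

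*As $\rho\to\infty$, $\Phi(\rho)\sim3(e\log2/\pi)^2\rho^24^{-\rho}$. For A-optimal sampling with replacement, the limit corresponding to (6) is $2\kappa/\rho$.*

With a fixed coefficient, Poisson sampling and sampling with replacement are asymptotically equivalent when $n/N\to0$ [4]. In Theorem 3.4 the sampling rate also tends to zero, yet Poisson sampling is exponentially better in $\rho$. The relevant rate is $\rho$, the subsample size per misclassified observation in the full data.

## 4 Surprisal Subsampling Algorithm

In the rigid case, the proof of Theorem 3.1 shows that $t^A$ is asymptotically proportional to

$$t^S=|g^{\rm T}\beta|=\Big|\log p_y-\sum_{k=0}^Kp_k\log p_k\Big|.$$

This is the absolute difference between the surprisal of the response and the entropy of its conditional distribution. The same quantity is used in text generation [15], where small values are preferred.

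Following the idea of defensive mixtures [16], we fix $\eta\in(0,1)$ and use

$$t^\eta=(1-\eta)\frac{t^S}{\mathbb Et^S}+\eta\,t^B.\tag{7}$$

This design takes $O(NKd)$ time and involves no matrix inverse. It does not change with the baseline category or under invertible linear transformations of $x$.

**Theorem 4.1** *Under Assumptions 1 and 2, $\mathcal R(t^\eta)\asymp\mathcal R(t^A)$. If Assumption 3 also holds, then $\mathcal P(t^\eta)\asymp\inf_t\mathcal P(t)$. If moreover $b$ is rigid, then*

$$\mathcal R(t^\eta)/\|\beta\|^2\to\kappa_\eta^2\quad\text{for some }\kappa_\eta^2\in[\kappa^2,\ \kappa^2/(1-\eta)].$$

Algorithm 1 replaces the unknown quantities in (7) by pilot estimates.

> **Algorithm 1** Surprisal Subsampling
>
> **Input:** $N$ observations, two further independent batches of $n_0$ observations each, and $n$, $\eta$.
>
> **Pilot:** Compute the maximum likelihood estimator (MLE) $\tilde\beta$ on the first batch. Average $t^S$ and $|s_0|,\dots,|s_K|$, evaluated at $\tilde\beta$, over the second batch. Let $\tilde t$ be (7) with $\tilde\beta$ in place of $\beta$ and these averages in place of the expectations.
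>
> **Sampling:** For $i=1,\dots,N$, independently draw $\nu_i\sim{\rm Bern}(a_i)$, where $a_i=\min\{1,n\tilde t(z_i,y_i)/N\}$.
>
> **Estimation:** Return the maximizer $\hat\beta$ of $\beta'\mapsto\sum_i(\nu_i/a_i)\log p_{y_i}(z_i;\beta')$.

To control the pilot error, we strengthen the tail condition.

**Assumption 4** $f(z)\le Ce^{-c\|z\|}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and put $D_\tau=\tau\Pi+(I-\Pi)$. Let $\hat\beta_{\rm full}$ be the MLE from the $N$ observations.

**Theorem 4.2** *Under Assumptions 1–4, suppose that $n\to\infty$, $n_0/\tau\to\infty$ and $n\tau/N\to0$. Then the estimators exist with probability tending to one, $\sum_i\nu_i/n\to1$ in probability, and*

$$\sqrt n\,D_\tau^{-1}(\hat\beta-\hat\beta_{\rm full})\to\mathbb N(0,\Sigma_\eta),\qquad\Sigma_\eta=\lim_{\tau\to\infty}D_\tau^{-1}V(t^\eta)D_\tau^{-1},\tag{8}$$

*in distribution. If $b$ is rigid, then*

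$$\sqrt n\,(\hat\beta-\hat\beta_{\rm full})/\|\beta\|\to\mathbb N\big(0,\ \kappa_\eta^2\,bb^{\rm T}/\|b\|^2\big).$$

*Both limits also hold with $\beta$ in place of $\hat\beta_{\rm full}$.*

The second stage size $n$ may grow arbitrarily slowly compared with $\tau$. Since ${\rm err}\asymp1/\tau$, the condition on $n_0$ says that the expected number of misclassified pilot observations diverges.

## 5 Examples

### 5.1 The Configurations in [1]

Figure 1 of [1] takes $x\sim\mathbb N_2(0,I)$ and $b\propto(5\sqrt3,-15,-5\sqrt3,-15)^{\rm T}$. By Remark 3.2, $\mathcal R(t^A)\sim\kappa^2\|\beta\|^2$. The boundaries are rays from the origin, so $\bar{\mathbb E}(\chi^{-1})=\infty$. Hence $\mathcal R(t^L)/\mathcal R(t^A)\to\infty$, although both designs concentrate along the same three rays.

The simulations of [1] take $b_k=k\mathbf 1_d$. Categories $1,\dots,K-1$ are hidden, with $\gamma_k=0$ and $m_k=1$. Theorem 2.1 gives $\mathcal R(t^A)\asymp\tau^2$ and $\mathcal R(1)\asymp\tau^3$.

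### 5.2 A Configuration That Is Not Rigid

Take one covariate, an intercept, and logits $0$, $\tau z$ and $\tau(2z-1)$. The boundaries at $z=0$ and $z=1$ can be sharpened separately. We have $v_{01}=(0,1,0,1)^{\rm T}$, $v_{12}=(0,0,-1,1)^{\rm T}$ and $\|b\|^2=6$. The limit in (4) is therefore $4\kappa^2/3$ for every $f$ satisfying Assumption 2.

### 5.3 Hidden Categories

With logits $0$, $\tau(z-1)$ and $2\tau z$, we have $h_1=1+|z|$. Thus $\mathcal R(t^L)\asymp\tau^2e^\tau$, while $\mathcal R(t^A)$ and $\mathcal R(t^\eta)$ are of order $\tau^2$.

Without an intercept, suppose that $b_k$ lies in the interior of the convex hull of the other coefficients. Then $G_k=\{0\}$, and the L-optimal design loses a factor of order at least $\tau^{d-1}$.

## 6 Summary

Under Assumptions 1 and 2, A-optimal subsampling keeps the relative asymptotic MSE of order $1/n$ as the signal grows. When all categories are visible, the limiting constant is at least $(12\log2/\pi^2)^2$, with equality exactly for rigid configurations. In that case surprisal sampling approaches the constant at the cost of L-optimal sampling. Unlike the A-optimal design, it also keeps the optimal order for prediction.

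These results concern the weighted estimator under a correctly specified model. We do not claim uniformity in $b$, $K$ or $d$. With hidden categories we have determined orders but not constants.

# Supplementary Material

## A.1 Proofs Related to General Configurations

Put $\bar h_k=h_k-\gamma_k$, $\epsilon_{jk}=\min(\epsilon_j,\epsilon_k)$ and $R_{jk}=1+\|z\|+\tau\bar h_j+\tau\bar h_k$. From (1), $e^{-\tau h_k}/(K+1)\le p_k\le e^{-\tau h_k}$, and

$$g^{\rm T}u=\sum_{k\ne y}p_ku_{yk},\qquad\mathbb E\{(g^{\rm T}u)^2\mid z\}=\sum_{j<k}p_jp_ku_{jk}^2.\tag{A.1}$$

Hence $u^{\rm T}Mu=\sum_{j<k}Q_{jk}(u)$, where $Q_{jk}(u)=\mathbb E(p_jp_ku_{jk}^2)$.

Hoffman's bound [17] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus ${\rm dist}(z,G_k)\le C\bar h_k(z)$.

The visible regions cover $\mathbb R^q$, because they are closed and cover all points off the hyperplanes $\{b_{jk}=0\}$, $j\ne k$. For hidden $k$, choose a visible $k^*$ whose region contains a relative interior point of $G_k$. On $G_k$, the affine function $b_{k^*k}$ is at most $\gamma_k$, with equality at that point. It therefore equals $\gamma_k$ throughout $G_k$, and so $G_k\subset G_{k^*}$.

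A *link* is either an adjacent pair of visible categories or a pair $\{k,k^*\}$ with $k$ hidden. For every link write $F_{jk}=G_j\cap G_k$, and define

$$[u]_{jk}=\sup_{z\in F_{jk}}\frac{|u_{jk}(z)|}{1+\|z\|}+\frac{\|u_j-u_k\|}\tau,\qquad\|u\|_\tau=\sum_{\rm links}[u]_{jk}.$$

**Lemma A.1.1** *Under Assumption 1, the adjacency graph of the visible categories is connected. For all $u,j,k,z$,*

$$\|u\|\le C\tau\|u\|_\tau,\qquad|u_{jk}(z)|\le C\|u\|_\tau R_{jk}.$$

*Proof* Let $j\ne k$ be visible. For a dense set of pairs $z'\in{\rm int}\,G_j$ and $z''\in{\rm int}\,G_k$, the segment $[z',z'']$ misses every intersection of two visible regions that has dimension at most $q-2$. The regions are convex, so the segment passes through a sequence of distinct regions, each adjacent to the next. This proves connectedness. The links then connect all categories, and $u_0=0$ gives the first inequality.

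Let $x',x''$ be the regressors at $z',z''$. Add the changes of $u_l^{\rm T}x$ inside the successive regions and the jumps at the crossing points. This gives

$$|u_j^{\rm T}x'-u_k^{\rm T}x''|\le\|u\|\|z'-z''\|+C\|u\|_\tau(1+\|z'\|+\|z''\|).$$

By continuity, this holds for all $z'\in G_j$ and $z''\in G_k$, and it is trivial if $j=k$. It extends to hidden categories by adding the jumps on the links $\{j,j^*\}$ and $\{k,k^*\}$.

Now take $z'$ and $z''$ to be the points of $G_j$ and $G_k$ nearest to $z$. Hoffman's bound gives

$$|u_{jk}(z)|\le C\|u\|(\bar h_j+\bar h_k)+C\|u\|_\tau(1+\|z\|+\bar h_j+\bar h_k).$$

The first inequality completes the proof. ∎

**Lemma A.1.2** *Under Assumptions 1 and 2,*

$$\mathbb E(p_jp_kR_{jk}^3)\le C\epsilon_{jk}\quad(j\ne k),\qquad Q_{jk}(u)\ge c\,\epsilon_{jk}[u]_{jk}^2\quad(\{j,k\}\text{ a link}).$$

*Moreover, $\mathbb E|s_k|\asymp\epsilon_k$ and $\mathbb Et^L\asymp1/\tau$.*

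*Proof* Let $A$ be an affine subspace of codimension $m\ge1$. The function $(1+\|z\|)^3f(z)\le C(1+\|z\|)^{-q}$ has uniformly bounded integrals over the translates of $A$. Hence

$$\mathbb E\{(1+\|z\|)^3e^{-c\tau\,{\rm dist}(z,A)}\}\le C\tau^{-m}.\tag{A.2}$$

Also,

$$p_jp_kR_{jk}^3\le Ce^{-\tau(\gamma_j+\gamma_k)}(1+\|z\|)^3e^{-\tau(\bar h_j+\bar h_k)/2}.$$

If $k$ is hidden, apply (A.2) to the affine hull of $G_k$ to get the bound $C\epsilon_k$. The same applies if $j$ is hidden. If both are visible, use $h_j+h_k\ge|b_{jk}|$ and $A=\{b_{jk}=0\}$ to get $C/\tau$. Since every $\epsilon_k\le1/\tau$, the upper bound follows.

For a link, let $m$ be the codimension of $F_{jk}$. Choose a closed ball $B\subset F_{jk}$ of the same dimension as $F_{jk}$; it is a point if $m=q$. On the tube

$$\{z_0+w/\tau:\ z_0\in B,\ w\perp F_{jk},\ \|w\|\le1\},$$

we have $fp_jp_k\ge ce^{-\tau(\gamma_j+\gamma_k)}$. Integrate over this tube. The cross term vanishes by symmetry in $w$, so

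$$Q_{jk}(u)\ge c\,\epsilon_{jk}\Big\{\int_Bu_{jk}^2+\tau^{-2}\|\nabla^\perp u_{jk}\|^2\Big\},$$

where $\nabla^\perp$ is the gradient normal to $F_{jk}$. Seminorms on a finite dimensional space with the same null space are equivalent. Therefore $\int_Bu_{jk}^2$ controls the square of the supremum in $[u]_{jk}$, and $\int_Bu_{jk}^2+\|\nabla^\perp u_{jk}\|^2$ controls $\|u_j-u_k\|^2$. This proves the lower bound.

The same tube gives $\mathbb E(p_jp_k)\ge c\epsilon_{jk}$ on links. Each $k$ belongs to a link with $\epsilon_{jk}=\epsilon_k$, so $\mathbb E|s_k|=2\sum_{j\ne k}\mathbb E(p_jp_k)\asymp\epsilon_k$.

Finally, $(1-p_y)/\sqrt K\le\|s\|\le\sqrt2(1-p_y)$, so $\mathbb Et^L\asymp\sum_{j<k}\mathbb E(p_jp_k\|x\|)\le C/\tau$. Distinct slopes imply that at least two categories are visible, so an adjacent pair exists. Since $d\ge2$, its ball $B$ can be chosen with $x\ne0$ on $B$. This gives $\mathbb Et^L\ge c/\tau$. ∎

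### Proof of Theorem 2.1

If $t=\sum_{k\ne y}p_k/c_{yk}$ with symmetric positive weights $c_{jk}$, then (A.1) and the Cauchy–Schwarz inequality give

$$\mathbb E\{(g^{\rm T}u)^2/t\}\le2\sum_{j<k}c_{jk}Q_{jk}(u).\tag{A.3}$$

*Step 1: the upper bound in (i).* Lemma A.1.2 gives $t^B\asymp\sum_{k\ne y}p_k/\epsilon_{yk}$, and $\mathbb Et^B=1$. By (A.3), it suffices to prove that

$$\sum_{j<k}\epsilon_{jk}Q_{jk}(u)\le C\tau^2\qquad\text{for }u=M^{-1}v,\ \|v\|=1,\tag{A.4}$$

and then sum over an orthonormal basis of vectors $v$. This bound is in the spirit of the weight-independent bounds for least squares in [18].

Let $S_0$ be the set of visible categories and $\epsilon_{(0)}=1/\tau$. Order the hidden categories so that their values of $\epsilon_k$ are $\epsilon_{(1)}\ge\epsilon_{(2)}\ge\cdots$. Let $S_r$ consist of $S_0$ and the first $r$ hidden categories.

The *level* of a pair is the least $r$ such that $S_r$ contains it. A pair of level $r$ has $\epsilon_{jk}=\epsilon_{(r)}$. Let $M_r$ be the matrix of the sum of the forms $Q_{jk}$ of level $r$. Then $M=\sum_rM_r$, and the two lemmas give $w^{\rm T}M_rw\le C\epsilon_{(r)}\|w\|_\tau^2$ for all $w$. Define

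$$Y_r^2=\epsilon_{(r)}\sum_{l\le r}u^{\rm T}M_lu.$$

Form $u^{(r)}$ by replacing $u_k$ with $u_{k^*}$ for each $k\notin S_r$, and then subtracting the resulting zeroth block from all blocks. Differences within $S_r$ are unchanged, and differences on links of level above $r$ vanish. The lower bound in Lemma A.1.2 therefore gives $\epsilon_{(r)}\|u^{(r)}\|_\tau\le CY_r$. Since $Mu=v$,

$$\sum_{l\le r}u^{\rm T}M_lu=v^{\rm T}u^{(r)}-\sum_{l>r}u^{\rm T}M_lu^{(r)}\le C\|u^{(r)}\|_\tau\Big(\tau+\sum_{l>r}Y_l\Big).$$

Here we used Lemma A.1.1 and the Cauchy–Schwarz inequality for each $M_l$. Multiplying by $\epsilon_{(r)}$ yields $Y_r\le C(\tau+\sum_{l>r}Y_l)$. There are at most $K$ levels, so downward induction gives $Y_r\le C\tau$ for all $r$. This proves (A.4), and hence $\mathcal R(t^A)\le\mathcal R(t^B)\le C\tau^2$.

*Step 2: part (ii).* The lemmas give $u^{\rm T}Mu\ge c\epsilon_{\min}\tau^{-2}\|u\|^2$. Hence $\mathcal R(1)={\rm tr}(M^{-1})\le C\tau^2/\epsilon_{\min}$. With an intercept, $t^L\ge(1-p_y)/\sqrt K$, so (A.3) with $c_{jk}=1$ gives $\mathcal R(t^L)\le C\tau^{-1}{\rm tr}(M^{-1})$.

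For the lower bounds, the identity $u=\mathbb E(\psi g^{\rm T}u)$ implies

$$\|u\|\le\mathbb E(\|\psi\||g^{\rm T}u|),\qquad\mathcal R(t)\ge\frac{\|u\|^2\,\mathbb Et}{\mathbb E\{t(g^{\rm T}u)^2\}}.\tag{A.5}$$

For hidden $k$, the nonconstant affine function $\ell=b_{k^*k}-\gamma_k$ vanishes on $G_k$, so $|\ell|\le C\bar h_k$. It is linear in $x$, because $\gamma_k=0$ when there is no intercept. Adding $\ell$ to the $k$th logit defines a fixed vector $u\ne0$ with

$$g^{\rm T}u=s_k\ell,\qquad|g^{\rm T}u|\le C|s_k|\bar h_k.\tag{A.6}$$

If there are hidden categories, use this vector for one with $\epsilon_k=\epsilon_{\min}$. Otherwise use $u=b$, for which $\|b\|_\tau\le C/\tau$. In both cases the lemmas give

$$\mathbb E\{(1+\|x\|)(g^{\rm T}u)^2\}\le C\epsilon_{\min}/\tau^2.$$

Substituting $t=1$ and $t=t^L$ in (A.5) proves (ii).

*Step 3: part (iii) and the lower bound in (i).* Let $k$ be hidden. By (A.5), (A.6) and the Cauchy–Schwarz inequality on the complement of $U_k$,

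$$c\tau\le\mathbb E(\|\psi\||s_k|\tau\bar h_k)\le\Delta\,\mathbb E(\|\psi\|;U_k)+\mathcal R(t^B)^{1/2}\big[\Delta^{-1}\mathbb E\{t^Bs_k^2(\tau\bar h_k)^3\}\big]^{1/2}.$$

We have $t^Bs_k^2\le C\sum_j|s_js_k|/\epsilon_j$. Also, $\mathbb E(|s_js_k|\mid z)\le3p_jp_k$ for $j\ne k$, and $\mathbb E(s_k^2\mid z)=\sum_{j\ne k}p_jp_k$. By Lemma A.1.2, the expectation in square brackets is bounded. The last term is thus at most $C\tau\Delta^{-1/2}$.

A sufficiently large fixed $\Delta$ now gives $\mathbb E(\|\psi\|;U_k)\ge c\tau$. With Step 1, this proves the first claim of (iii). The second follows from (A.2) and $\mathbb Et^L\asymp1/\tau$.

We have also obtained $\mathcal R(t^A)\ge c\tau^2$ when some category is hidden. Otherwise this bound follows from Theorem 3.1, whose proof does not use Theorem 2.1. ∎

## A.2 Proofs Related to the Exact Limits

Assumptions 1–3 hold in this section, so $\bar h_k=h_k$. Let $h_*=\min_{k\ne y}h_k$ and $R=\min_{k\ne y}R_{yk}$. Then $1-p_y\asymp e^{-\tau h_*}$.

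We write $\Gamma_\tau\rightsquigarrow\Gamma$ if, for every ordered adjacent pair $(j,k)$ and almost every $(z_0,r)\in F_{jk}\times\mathbb R$,

$$\Gamma_\tau(z,j)\to\Gamma(j,k,z_0,r)\quad\text{at}\quad z=z_0+\frac r\tau\,\frac{\theta_j-\theta_k}{\|\theta_j-\theta_k\|^2}.\tag{A.7}$$

At this point, $\tau b_{jk}(z)=r$. Summing over ordered adjacent pairs, define

$$\langle\Gamma\rangle=\sum_{(j,k)}\int_{F_{jk}}\int_{\mathbb R}\Gamma(j,k,z_0,r)\,\sigma(r)\,dr\,\mu_{jk}(dz_0).$$

At almost every $z_0\in F_{jk}$, only $j$ and $k$ are most probable. Otherwise a third logit would agree with both on the whole hyperplane. The three coefficient vectors would then be collinear, and the middle category would not be visible. Consequently, along (A.7), $p_j\to\sigma(r)$, $p_k\to\sigma(-r)$, and all other probabilities vanish exponentially fast.

**Lemma A.2.1** *Suppose that $\Gamma_\tau\rightsquigarrow\Gamma$. If $|\Gamma_\tau|\le C(1-p_y)R^3$, then $\tau\mathbb E\Gamma_\tau\to\langle\Gamma\rangle$. Under Assumption 4, there is $\delta_0>0$ such that the bound $|\Gamma_\tau|\le C(1-p_y)e^{\delta_0R}$ also suffices. If $\Gamma_\tau\ge0$, then $\liminf\tau\mathbb E\Gamma_\tau\ge\langle\Gamma\rangle$ without any bound.*

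*Proof* Split the expectation according to the response $j$ and the most probable other category $k$, breaking ties by index. In each part use the coordinates (A.7), with $z_0$ ranging over the whole hyperplane $\{b_{jk}=0\}$. Then $\tau\,dz=dz_0\,dr/\|\theta_j-\theta_k\|$.

On this part, $p_j(1-p_j)\le Ke^{-\tau(h_j+h_k)}$. Either bound on $\Gamma_\tau$ therefore gives

$$fp_j|\Gamma_\tau|\le C(1+\|z\|)^{-q}e^{-\tau(h_j+h_k)/2}\le C(1+\|z_0^\parallel\|)^{-q}e^{-|r|/2},$$

where $z_0^\parallel$ is the component of $z_0$ parallel to the hyperplane. The last function is integrable.

If $z_0\notin G_j\cap G_k$, the middle expression tends to zero. If $j$ and $k$ are not adjacent, this covers almost every $z_0$. If they are adjacent, then for almost every $z_0\in F_{jk}$ the point (A.7) eventually belongs to the part considered, and the integrand tends to $f(z_0)\sigma(r)\Gamma$. Dominated convergence proves the first two claims, and Fatou's lemma proves the third. ∎

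We use the following elementary integrals over $\mathbb R$:

$$\int\sigma'=1,\qquad\int T\sigma=\int|r|\sigma'=2\log2,\qquad\int r^2\sigma'=\frac{\pi^2}3,\qquad\int T^2\sigma=\frac{\pi^2}6.$$

### Proof of Theorem 3.1

Let $\xi=D_\tau g$. A vector $u$ lies in $\mathcal S$ exactly when $u_{jk}$ vanishes on $F_{jk}$ for every adjacent pair. Hence $\|D_\tau u\|_\tau\le C\|u\|$ for all $u$. Lemma A.1.1 and (A.1) give

$$\|\xi\|\le C\sum_{k\ne y}p_kR_{yk}\le C(1-p_y)R.\tag{A.8}$$

The last step uses $R_{yk}=R+\tau(h_k-h_*)$ and $p_k\le e^{-\tau h_*}e^{-\tau(h_k-h_*)}$. By (A.1) again,

$$\xi\rightsquigarrow\xi_\infty=\sigma(-r)(r\lambda_{jk}+\zeta_{jk}),\qquad\zeta_{jk}=(I-\Pi)\{(e_j-e_k)\otimes x_0\},$$

where $x_0$ is the regressor at $z_0$.

Put $J_\tau=\tau D_\tau MD_\tau=\tau\mathbb E(\xi\xi^{\rm T})$ and apply Lemma A.2.1. Combine the terms $(j,k,r)$ and $(k,j,-r)$, using $\lambda_{kj}=\lambda_{jk}$ and $\zeta_{kj}=-\zeta_{jk}$. Their total weight is $\sigma(r)\sigma(-r)^2+\sigma(-r)\sigma(r)^2=\sigma'(r)$. Since $\int r\sigma'=0$, the cross terms cancel, and

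$$J_\tau\to J=\frac{\pi^2}3\Lambda+\sum_{\mathcal E}\int\zeta_{jk}\zeta_{jk}^{\rm T}\,d\mu_{jk}.\tag{A.9}$$

The first term acts on $\mathcal S$, where it is positive definite by connectedness. The second acts on $\mathcal S^\perp$. It is positive definite there, because a null vector $u\in\mathcal S^\perp$ would have $u_{jk}=0$ on every $F_{jk}$, and so would lie in $\mathcal S$. Thus $J$ is block diagonal and invertible.

Now $\psi/\tau^2=(D_\tau/\tau)J_\tau^{-1}\xi$ and $D_\tau/\tau\to\Pi$. Therefore

$$\frac{\|\psi\|}{\tau^2}\le C(1-p_y)R,\qquad\frac\psi{\tau^2}\rightsquigarrow\frac3{\pi^2}\,r\sigma(-r)\,\frac{v_{jk}}{w_{jk}}.\tag{A.10}$$

Along (A.7), the margin $r_y$ eventually equals $r$. For bounded continuous $\varphi$, Lemma A.2.1 gives

$$\frac1\tau\mathbb E\{\|\psi\|\varphi(r_y)\}\to\frac6{\pi^2}\sum_{\mathcal E}\|v_{jk}\|\int\varphi(r)|r|\sigma'(r)\,dr.$$

Taking $\varphi=1$ proves the limit in (4), and taking ratios gives the margin law.

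Since $\lambda_{jk}^{\rm T}b=1$, we have $\sum_{\mathcal E}v_{jk}=\Lambda^+\Lambda b=b$. The inequality in (4) is thus the triangle inequality. Equality forces every $v_{jk}$ to be a multiple of $b$. These vectors span $\mathcal S$, so $b$ is then rigid. Conversely, if $b$ is rigid, then $\lambda_{jk}=b/\|b\|^2$ and $v_{jk}=w_{jk}b/W$, so equality holds. ∎

For rigid $b$, we will use (A.10) in the form

$$X:=\frac{\pi^2W}{3\|b\|}\,\frac{\|\psi\|}{\tau^2}\rightsquigarrow T(r),\qquad\frac{\mathcal R(t)}{\|\beta\|^2}=\frac9{\pi^4W^2}\,(\tau\mathbb Et)\,\{\tau\mathbb E(X^2/t)\}.\tag{A.11}$$

### Proof of Theorem 3.3

(i) Since $I(r_y<0)\le2(1-p_y)$, Lemma A.2.1 gives

$$\tau\,{\rm err}\to2W\int_{-\infty}^0\sigma=2W\log2.$$

This limit does not use rigidity. For rigid $b$, also $\tau\mathbb EX^2\to W\pi^2/3$. Hence (A.11) gives

$$\frac{\mathcal R(1)}{\|\beta\|^2}\sim\frac{3\tau}{\pi^2W}\sim\frac{\kappa}{2\,{\rm err}},$$

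which proves the first claim.

Next, $t^L\rightsquigarrow\sigma(-r)\chi$. Lemma A.2.1 yields

$$\tau\mathbb Et^L\to2W\bar{\mathbb E}(\chi),\qquad\liminf\tau\mathbb E(X^2/t^L)\ge\frac{2\pi^2W}3\bar{\mathbb E}(\chi^{-1}).$$

By (A.11), $\liminf\mathcal R(t^L)/\|\beta\|^2\ge12\pi^{-2}\bar{\mathbb E}(\chi)\bar{\mathbb E}(\chi^{-1})$. Divide by $\kappa^2$ and use $\bar{\mathbb E}(\chi)\bar{\mathbb E}(\chi^{-1})\ge1$ to obtain (5).

(ii) We have $g^{\rm T}M^{-1}g=\tau\xi^{\rm T}J_\tau^{-1}\xi$. Thus, uniformly over designs,

$$\tau\mathcal P(t)\asymp(\tau\mathbb Et)\,\{\tau\mathbb E(\|\xi\|^2/t)\}.\tag{A.12}$$

The minimum of the right side is $(\tau\mathbb E\|\xi\|)^2$, which has a finite positive limit.

For $t=\|\psi\|/\tau^2$, the first factor has a positive limit. By (A.10) and the last part of Lemma A.2.1, the lower limit of the second factor is at least

$$c\sum_{\mathcal E}\int\|\zeta_{jk}\|^2d\mu_{jk}\int\frac{\sigma'(r)}{|r|}\,dr.$$

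An element of $\mathcal S$ is determined by its multipliers on a spanning tree, so $\dim\mathcal S\le K<Kd$. Since $J$ is positive definite on $\mathcal S^\perp\ne\{0\}$, the sum is positive. The last integral diverges, which proves the claim. ∎

### Proof of Theorem 3.4

For $H>0$, the function $a_H=\min(1,X/H)$ minimizes $X^2/a+H^2a$ pointwise over $0<a\le1$. It is therefore optimal for the budget $\mathbb Ea_H$. This is the thresholded design of Theorem 3.1 in [1].

We have $(a_H^{-1}-1)X^2=X(H-X)_+$. Lemma A.2.1 gives

$$\frac{\mathbb Ea_H}{\rm err}\to\rho(H):=\frac1{\log2}\int\min(1,T/H)\,\sigma,$$

$$\frac{\mathcal V(\mathbb Ea_H)}{{\rm tr}(M^{-1})}=\frac{\mathbb E\{X(H-X)_+\}}{\mathbb EX^2}\to\frac6{\pi^2}\int T\,(H-T)_+\,\sigma.$$

Both limits are continuous in $H$, and $\rho(H)$ decreases strictly from $\infty$ to $0$. Since $\mathcal V$ is monotone, comparison with thresholds just above and below $H$ proves (6).

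Let $H\to0$, and let $r_H$ be the largest solution of $T(r)=H$. The set $\{r<r_H:T(r)<H\}$ is an interval of length $O(H)$ around zero. For $w\ge0$, the ratio $T(r_H+w)/H$ tends to $e^{-w}$ and is bounded by $C(1+w)e^{-w}$. Hence

$$\rho\log2=r_H+1+o(1),\qquad\int T\,(H-T)_+\,\sigma\sim H^2\int_0^\infty e^{-w}(1-e^{-w})\,dw=\frac{H^2}2.$$

Since $H\sim r_He^{-r_H}\sim e(\log2)\rho\,2^{-\rho}$, the expansion of $\Phi$ follows.

With replacement, the corresponding ratio is $\mathcal R(t^A)/\{\rho\,{\rm err}\,\mathcal R(1)\}$. It tends to $2\kappa/\rho$ by Theorem 3.3. ∎

## A.3 Proofs Related to Surprisal Subsampling

### Proof of Theorem 4.1

We have $\mathbb Et^\eta=\mathbb Et^B=1$ and $t^\eta\ge\eta t^B$. Thus $\mathcal R(t^\eta)\le\mathcal R(t^B)/\eta$, and Theorem 2.1 proves the first claim.

Suppose that Assumption 3 holds. Since $D_\tau b=\beta$, we have $t^S=|\xi^{\rm T}b|\rightsquigarrow T$, and so $\tau\mathbb Et^S\to\langle T\rangle=4W\log2$. Similarly, each $\tau\mathbb E|s_k|$ has a positive limit. Consequently,

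$$\frac{t^\eta}\tau\ge c(1-p_y),\qquad\frac{t^\eta}\tau\rightsquigarrow t_\infty\ge(1-\eta)\frac T{\langle T\rangle},\qquad\langle t_\infty\rangle=1.\tag{A.13}$$

By (A.8) and (A.13), $\tau\|\xi\|^2/t^\eta\le C(1-p_y)R^2$. Lemma A.2.1 and (A.12) now give $\tau\mathcal P(t^\eta)=O(1)$, which is the second claim. Since $D_\tau^{-1}\psi=\tau J_\tau^{-1}\xi$, the same lemma gives

$$D_\tau^{-1}V(t^\eta)D_\tau^{-1}\to\Sigma_\eta=J^{-1}\Omega J^{-1},\qquad\Omega=\langle\xi_\infty\xi_\infty^{\rm T}/t_\infty\rangle.\tag{A.14}$$

For rigid $b$, (A.11) with $t=t^\eta/\tau$ gives

$$\frac{\mathcal R(t^\eta)}{\|\beta\|^2}\to\kappa_\eta^2=\frac{9\langle T^2/t_\infty\rangle}{\pi^4W^2}\le\frac{9\langle T\rangle^2}{(1-\eta)\pi^4W^2}=\frac{\kappa^2}{1-\eta}.$$

The bound $\kappa_\eta^2\ge\kappa^2$ follows from the optimality of $t^A$. ∎

### Proof of Theorem 4.2

We use the following convexity result [19, Basic Corollary]. Suppose that random concave functions satisfy $L(u)=u^{\rm T}Z-u^{\rm T}Ju/2+o_P(1)$ for each fixed $u$, where $Z=O_P(1)$ and $J$ is positive definite. Then a maximizer exists with probability tending to one and equals $J^{-1}Z+o_P(1)$.

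*Step 1: perturbed coefficients.* Let $\beta'=\beta+D_\tau u$ with $\|u\|\le\delta$, where $\delta$ is small. Write $p_k'$ for the probabilities at $\beta'$. If $l$ is most probable at $z$ under $\beta$, Lemma A.1.1 gives

$$|\beta'_{kl}+\tau h_k|\le C\delta(1+\|z\|+\tau h_k).$$

It follows that $1\le\sum_ke^{\beta'_{kl}}\le Ce^{C\delta\|z\|}$, and hence

$$|\log p_k'+\tau h_k|\le C+C\delta(\|z\|+\tau h_k).$$

Writing $h_k=h_*+(h_k-h_*)$ as in (A.8), we obtain

$$1-p_y'\ge c(1-p_y)e^{-C\delta R},\qquad\sum_{k\ne y}p_k'R_{yk}^2\le C(1-p_y)R^2e^{C\delta R}.\tag{A.15}$$

If $\delta\to0$, then along (A.7) we have $\beta'_{jk}\to r$, $p_j'\to\sigma(r)$ and $p_k'\to\sigma(-r)$. The other probabilities vanish exponentially fast.

*Step 2: a general expansion.* Let $m\to\infty$, and let $a(z,y)\in(0,1]$ be deterministic inclusion probabilities. Put $\omega=m\tau/(Na)$. Suppose that, for some $\delta\to0$,

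$$\omega\rightsquigarrow\omega_\infty,\qquad\omega\le Ce^{C\delta R}/(1-p_y).\tag{A.16}$$

Take the weighted log-likelihood at $\beta+D_\tau u/\sqrt m$, subtract its value at $\beta$, and multiply by $m\tau/N$. By Taylor's formula, the result is

$$L(u)=u^{\rm T}Z-\frac1m\sum_i\nu_i\omega_iB_i,\qquad Z=\frac1{\sqrt m}\sum_i\nu_i\omega_i\xi_i,$$

where $B_i$ is the value at $z_i$ of

$$B=\int_0^1(1-w)\sum_{j<k}(p_jp_k)(z;\beta+wD_\tau u/\sqrt m)\,\{(D_\tau u)_{jk}\}^2\,dw.$$

The inner sum is the variance of $(D_\tau u)_k^{\rm T}x$ when $k$ has the perturbed law $p'$. It is therefore at most $\sum_{k\ne y}p_k'\{(D_\tau u)_{yk}\}^2$. For fixed $u$, Step 1 gives

$$0\le B\le C(1-p_y)R^2e^{CR/\sqrt m},\qquad B\rightsquigarrow\tfrac12\sigma'(r)\{(r\lambda_{jk}+\zeta_{jk})^{\rm T}u\}^2.$$

By this bound, (A.8) and (A.16), each of $B$, $\omega B^2$, $\omega\|\xi\|^2$ and $\omega^2\|\xi\|^3$ is eventually at most $C(1-p_y)e^{\delta_0R}$. Lemma A.2.1 applies to all four.

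The sum $m^{-1}\sum_i\nu_i\omega_iB_i$ has mean $\tau\mathbb EB\to u^{\rm T}Ju/2$. Its variance is at most $m^{-1}\tau\mathbb E(\omega B^2)\to0$.

The summands of $Z$ are independent with mean zero, and

$${\rm Var}(Z)=\tau\mathbb E(\omega\xi\xi^{\rm T})\to\langle\omega_\infty\xi_\infty\xi_\infty^{\rm T}\rangle.$$

Their third absolute moments sum to $m^{-1/2}\tau\mathbb E(\omega^2\|\xi\|^3)\to0$. By Lyapunov's theorem and the convexity result, the weighted estimator $\hat\beta_a$ satisfies

$$\sqrt m\,D_\tau^{-1}(\hat\beta_a-\beta)\to\mathbb N\big(0,\ J^{-1}\langle\omega_\infty\xi_\infty\xi_\infty^{\rm T}\rangle J^{-1}\big).\tag{A.17}$$

*Step 3: the full data and the pilot.* Take $a=1$ and $m=N/\tau$, so that $\omega=1$. Applying (A.17) to the full data, and likewise to the first batch, gives

$$D_\tau^{-1}(\hat\beta_{\rm full}-\beta)=O_P(\sqrt{\tau/N})=o_P(n^{-1/2}),$$

$$\delta:=\|D_\tau^{-1}(\tilde\beta-\beta)\|=O_P(\sqrt{\tau/n_0})=o_P(1).$$

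By passing to subsequences and conditioning on the first batch, we may treat $\tilde\beta$ as deterministic with $\delta\to0$.

Since $\|\tilde\beta\|_\tau\le C$, Lemma A.1.1 gives $|\tilde\beta_{yk}|\le CR_{yk}$. By (A.1) and (A.15), the versions of $t^S$ and $|s_k|$ evaluated at $\tilde\beta$ are at most $C(1-p_y)R^2e^{C\delta R}$. By Step 1, they have the same limits along (A.7) as the versions evaluated at $\beta$.

Lemma A.2.1 shows that their means are asymptotic to $\mathbb Et^S$ and $\mathbb E|s_k|$, and that their second moments are $O(1/\tau)$. Their averages over the second batch therefore have relative variance $O(\tau/n_0)\to0$. Thus the ratio of each estimated normalizer to its true value tends to one in probability.

*Step 4: conclusion.* Pass to a further subsequence and condition on both batches. Steps 1 and 3 give

$$\tilde t/\tau\rightsquigarrow t_\infty,\qquad c(1-p_y)e^{-C\delta R}\le\tilde t/\tau\le C(1-p_y)R^2e^{C\delta R}.$$

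With $m=n$, we have $\omega=\max(\tau/\tilde t,\ n\tau/N)$. Hence (A.16) holds with $\omega_\infty=1/t_\infty$. By (A.14) and (A.17),

$$\sqrt n\,D_\tau^{-1}(\hat\beta-\beta)\to\mathbb N(0,\Sigma_\eta).$$

The limit depends on neither the pilot nor the subsequence, so the convergence holds unconditionally. Step 3 allows us to replace $\beta$ by $\hat\beta_{\rm full}$, which proves (8).

Given the pilot, $\sum_i\nu_i/n$ has mean $\tau\mathbb E\min\{\tilde t/\tau,\ N/(n\tau)\}\to\langle t_\infty\rangle=1$ and variance $O(1/n)$. It therefore tends to one in probability.

Finally, multiply (8) by $D_\tau/\|\beta\|$, which converges to $\Pi/\|b\|$. If $b$ is rigid, the limiting covariance has range in ${\rm span}(b)$ and has trace $\lim\mathcal R(t^\eta)/\|\beta\|^2=\kappa_\eta^2$. It therefore equals $\kappa_\eta^2\,bb^{\rm T}/\|b\|^2$. ∎
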